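\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\AR}{\mathrm{AR}}

\title{An Elementary Proof of the Concentration of Cumulative Reward\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the concentration theorems of Sayedana, Caines, and Mahajan for average reward Markov Decision Processes (MDPs). These consist of a law of large numbers, a central limit theorem, a law of the iterated logarithm, an Azuma--Hoeffding-type inequality, and a finite-time iterated logarithm bound. The original proof invokes a separate martingale theorem for each of the five statements. We use none of those theorems and derive all five statements from one exponential martingale. The main simplification is in the hardest step, the lower half of the law of the iterated logarithm. We stop the martingale once and integrate its deviation from its mean against a measure of infinite mass. This removes the need for time blocks, lower bounds on tail probabilities, the second Borel--Cantelli lemma, and Brownian embedding. The finite-time bound is obtained with the original constants, simultaneously for all horizons $T\ge2$.

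\medskip
\noindent\textbf{Keywords:} Markov Decision Processes, Concentration of Rewards, Law of the Iterated Logarithm, Exponential Martingales
\end{abstract}

\section{Introduction}

A policy for a Markov Decision Process (MDP) is usually judged by its long-run average reward. An agent that runs the policy sees only one trajectory, so it also matters how far the reward collected on that trajectory can stray from the average. \citet[Sec.~3.2]{SCM} answer this question for every stationary policy that satisfies the policy evaluation equation. They prove a law of large numbers (LLN), a central limit theorem (CLT), a law of the iterated logarithm (LIL), and two finite-time bounds.

Their proof writes the centered reward as a martingale plus a bounded term. This step is standard for Markov chains \citep{MT,GO}; see also \citet{Moulos}. The rest of the work is done by five cited results: the martingale LLN, CLT, and LIL, the inequality of \citet{Hoeffding} and \citet{Azuma}, and the finite-time LIL of \citet{Bal14}. The most demanding ingredient is the lower half of the LIL, which says that fluctuations of iterated logarithm size do occur. Three established routes to it are (i)~blocking, (ii)~reduction to another process, and (iii)~mixtures of exponential martingales. We review them in turn.

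\textbf{Blocking.} Kolmogorov's method was carried over to martingales by \citet{Stout}; see also \citet{Neveu} and \citet{Freedman}. Time is cut into rapidly growing blocks, and a sharp lower bound is proved for the probability of a large increment in each block. A conditional form of the second Borel--Cantelli lemma gives infinitely many such increments. The upper half of the LIL then shows that the earlier blocks do not cancel them.

\textbf{Reduction to Another Process.} A martingale can be embedded in Brownian motion \citep{Strassen,HH}, and a recurrent chain can be split into independent excursions \citep{Chung}. In both cases one must control a random change of time. One also still needs the LIL for Brownian motion or for independent variables \citep[see, e.g.,][]{deAcosta}.

\textbf{Mixtures.} Integrating exponential martingales over their parameter is a classical way to study boundary crossing and first passage times, also with measures of infinite mass \citep{Shepp,RS,Novikov}. The arguments closest to ours are the game-theoretic proofs of \citet[Ch.~5]{SV} and \citet{SMT}. The latter establishes a finer integral test, and it already exploits the fact that only a few parameter scales contribute at any one time. Both proofs divide time into cycles and combine long and short positions in several processes within each cycle. \citet{Bal14} uses a mixture to prove a finite-time lower bound for the simple random walk, without the sharp constant. \citet{Bal26} relates the integral test to the total mass of a mixing density, and takes almost sure crossing from the classical test. For the Wiener process, a martingale proof of the LIL was given by \citet{Krylov}. We have not compared our argument with the text of that paper and claim no priority in the Brownian case.

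\textbf{Our Work.} We prove all five statements from the policy evaluation equation and one lemma about the exponential martingale $Z_T(\lambda)$. No concentration inequality and no martingale limit theorem is assumed, not even the martingale convergence theorem.

\textbf{Comparison.} Our proof of the lower half of the LIL consists of one calculus estimate and one application of Fatou's lemma. It has no blocks, cycles, or change of time, and it uses neither the upper half nor a zero--one law. It reaches the constant $1$ directly, without passing through $1-\varepsilon$. This step is the new part of the paper. The other steps are classical arguments, arranged so that they share one lemma. The CLT follows the characteristic function method of \citet[Theorem~35.11]{Billingsley}, and the upper half of the LIL is the usual maximal inequality argument. For the finite-time LIL we take a union bound over straight lines, as in \citet{DR} and \citet{HRMS}; see also \citet{Koolen}. This replaces the two-stage mixture argument of \citet{Bal14}.

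\textbf{Proof Approach.} Since $Z_T(\lambda)$ has mean one, its expected excess over $1$ equals its expected shortfall below $1$. We integrate both against $d\lambda/(\lambda\log(1/\lambda))$, which has infinite mass near zero. While the reward stays under the LIL curve, the integrated excess is bounded by a constant. If the reward stays there forever, then every $Z_T(\lambda)$ tends to zero and the integrated shortfall tends to infinity. Such paths must therefore have probability zero.

\subsection{Contributions}
\begin{enumerate}
\item We give a short proof of the lower half of the LIL that needs only one stopping time for each boundary.
\item We obtain the asymptotic and non-asymptotic theorems of \citet[Sec.~3.2]{SCM} at full strength from a single exponential martingale.
\item We show that their finite-time LIL holds simultaneously for all $T\ge2$, without its burn-in period and without its term $(K^\pi)^2$.
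\end{enumerate}

\subsection{Organization}
Sec.~\ref{sec:model} describes the model, Sec.~\ref{sec:results} states the results, and Sec.~\ref{sec:conclusion} concludes. App.~\ref{app:background} lists the textbook facts that we use, and App.~\ref{app:proofs} contains the proofs. The new argument is Lemma~\ref{lem:integral} together with the second half of App.~\ref{app:lil}.

\subsection{Notation}
Logarithms are natural. We write $y^+=\max\{y,0\}$ and $a\wedge b=\min\{a,b\}$, and $a\sim b$ means that $a/b\to1$. The arrow $\xrightarrow{(d)}$ stands for convergence in distribution. The LIL curve is the non-decreasing function
\[
h(v)\coloneqq\sqrt{2v\log\log v}\quad\text{for } v\ge e,\qquad h(v)\coloneqq0\quad\text{for } 0\le v<e.
\]

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}
An MDP consists of a finite state space $\mathcal S$, a finite action space $\mathcal A$, transition probabilities $P(s_+|s,a)$, and a reward function $r\colon\mathcal S\times\mathcal A\to[0,R_{\max}]$. Under a stationary deterministic policy $\pi\colon\mathcal S\to\mathcal A$, the states $\{S_t\}_{t\ge0}$ form a Markov chain with transition probabilities $P^\pi(s_+|s)=P(s_+|s,\pi(s))$. The distribution of $S_0$ is arbitrary. We write $P^\pi f(s)=\sum_{s_+}P^\pi(s_+|s)f(s_+)$. The cumulative reward is
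\[
R^\pi_T\coloneqq\sum_{t=0}^{T-1}r(S_t,\pi(S_t)).
\]

\subsection{The Average Reward Setup}
\begin{definition}
The class $\Pi_{\AR}$ consists of the policies $\pi$ for which some $J^\pi\in\reals$ and $V^\pi\colon\mathcal S\to\reals$ solve the average reward policy evaluation equation
\begin{equation}\label{eq:arpe}
J^\pi+V^\pi(s)=r(s,\pi(s))+P^\pi V^\pi(s),\qquad s\in\mathcal S.\tag{ARPE}
\end{equation}
\end{definition}
We fix one solution for each such policy. Taking expectations in \eqref{eq:decomp} below shows that $J^\pi=\lim_T\EXP[R^\pi_T]/T$, so $J^\pi$ is the long-run average reward. \citet{SCM} also assume that $V^\pi$ is unique up to a constant and that the optimality equation is solvable. Neither assumption is needed here.

\section{Main Results for the Average Reward Setup}\label{sec:results}

\subsection{Statistical Definitions}
For $\pi\in\Pi_{\AR}$, let $\Delta^\pi(s,s_+)\coloneqq V^\pi(s_+)-P^\pi V^\pi(s)$. The results involve the following quantities from \citet{SCM}.
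\begin{enumerate}
\item The span $H^\pi\coloneqq\max_sV^\pi(s)-\min_sV^\pi(s)$.
\item The conditional variance $\sigma^\pi(s)^2\coloneqq\sum_{s_+}P^\pi(s_+|s)\Delta^\pi(s,s_+)^2$.
\item The maximum absolute deviation $K^\pi\coloneqq\max_{s,s_+}|\Delta^\pi(s,s_+)|$.
\item The accumulated variance $\Sigma^\pi_T\coloneqq\sum_{t=0}^{T-1}\sigma^\pi(S_t)^2$ and the event $\Omega^\pi_0\coloneqq\{\Sigma^\pi_T\to\infty\}$.
\end{enumerate}
We also use the centered reward
\[
X^\pi_T\coloneqq R^\pi_T-TJ^\pi-\big(V^\pi(S_0)-V^\pi(S_T)\big),
\]
which differs from $R^\pi_T-TJ^\pi$ by at most $H^\pi$.

\subsection{Sample Path Characteristics of a Policy}
We begin with the asymptotic statements.

\begin{theorem}\label{thm:asymptotic}
Let $\pi\in\Pi_{\AR}$.
\begin{enumerate}
\item (Law of Large Numbers) Almost surely, $R^\pi_T/T\to J^\pi$.
\item (Central Limit Theorem) Suppose $\PR(\Omega^\pi_0)=1$, and for real $t>0$ let $\nu_t\coloneqq\min\{T\ge1:\Sigma^\pi_T\ge t\}$. Then, as $t\to\infty$,
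\[
\frac{R^\pi_{\nu_t}-\nu_tJ^\pi}{\sqrt t}\xrightarrow{(d)}\mathcal N(0,1).
\]
\item (Law of the Iterated Logarithm) Almost surely on $\Omega^\pi_0$,
\[
\liminf_{T\to\infty}\frac{R^\pi_T-TJ^\pi}{\sqrt{2\Sigma^\pi_T\log\log\Sigma^\pi_T}}=-1,\qquad
\limsup_{T\to\infty}\frac{R^\pi_T-TJ^\pi}{\sqrt{2\Sigma^\pi_T\log\log\Sigma^\pi_T}}=1.
\]
\end{enumerate}
\end{theorem}
See App.~\ref{app:asymptotic} for the proof. The next theorem gives the finite-time bounds.

\begin{theorem}\label{thm:finite}
Let $\pi\in\Pi_{\AR}$ and $\delta\in(0,1)$.
\begin{enumerate}
\item For each $T\ge1$, with probability at least $1-\delta$,
\[
|X^\pi_T|\le K^\pi\sqrt{2T\log\frac2\delta}.
\]
\item With probability at least $1-\delta$, simultaneously for all $T\ge2$,
\[
|X^\pi_T|\le K^\pi\sqrt{3T\Big(2\log\log\frac{3T}2+\log\frac2\delta\Big)}.
\]
\end{enumerate}
\end{theorem}
See App.~\ref{app:finite} for the proof. Theorem~\ref{thm:asymptotic} and Part~1 of Theorem~\ref{thm:finite} have the same conclusions as in \citet[Sec.~3.2]{SCM}. The remaining assertions of the three theorems in that section follow at once.

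\begin{corollary}\label{cor:original}
Let $\pi\in\Pi_{\AR}$ and $\delta\in(0,1)$. Let $T_0\coloneqq\lceil(173/K^\pi)\log(4/\delta)\rceil$, read as $\infty$ if $K^\pi=0$. With probability at least $1-\delta$, simultaneously for all $T\ge T_0$,
\[
|X^\pi_T|\le\max\Big\{K^\pi\sqrt{3T\Big(2\log\log\frac{3T}2+\log\frac2\delta\Big)},\ (K^\pi)^2\Big\}.
\]
(If $T=1$ and the radicand is negative, the maximum is read as $(K^\pi)^2$.) This bound and both bounds of Theorem~\ref{thm:finite} also hold for $|R^\pi_T-TJ^\pi|$ once $H^\pi$ is added to their right-hand sides.
\end{corollary}
\begin{proof}
Theorem~\ref{thm:finite} covers $T\ge2$. If $T_0=1$, then $K^\pi>1$, so $|X^\pi_1|=|\Delta^\pi(S_0,S_1)|\le(K^\pi)^2$. The last claim is the triangle inequality.
\end{proof}

\begin{remark}
For increments bounded by $K^\pi$, Theorem~4 of \citet{Bal14} starts at time $173(K^\pi)^{-2}\log(4/\delta)$, which is later than $T_0$ when $K^\pi$ is small. Theorem~\ref{thm:finite} covers the horizons in between as well.
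\end{remark}

\section{Conclusion}\label{sec:conclusion}
We derived the asymptotic and non-asymptotic concentration of cumulative reward in average reward MDPs from one exponential martingale. Its maximal inequality gives all the upper bounds, imaginary parameters give the CLT, and integration against an infinite measure gives the lower half of the LIL. The applications in \citet{SCM} to policy differences and to the two notions of regret can therefore be based on this proof. We have not treated their extensions to discounted, finite-horizon, and random rewards.

\begin{thebibliography}{99}
\small

\bibitem[Azuma(1967)]{Azuma}
K.~Azuma. Weighted sums of certain dependent random variables. \emph{T\^ohoku Math. J.}, 19:357--367, 1967.

\bibitem[Balsubramani(2014)]{Bal14}
A.~Balsubramani. Sharp finite-time iterated-logarithm martingale concentration. arXiv:1405.2639, 2014.

\bibitem[Balsubramani(2026)]{Bal26}
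A.~Balsubramani. The multiply iterated law of the iterated logarithm: game-theoretic foundations of sequential detection boundaries. arXiv:2606.28324, 2026.

\bibitem[Billingsley(1995)]{Billingsley}
P.~Billingsley. \emph{Probability and Measure}. Wiley, 3rd edition, 1995.

\bibitem[Chung(1967)]{Chung}
K.~L. Chung. \emph{Markov Chains with Stationary Transition Probabilities}. Springer, 2nd edition, 1967.

\bibitem[Darling and Robbins(1967)]{DR}
D.~A. Darling and H.~Robbins. Iterated logarithm inequalities. \emph{Proc. Natl. Acad. Sci. USA}, 57:1188--1192, 1967.

\bibitem[de~Acosta(1983)]{deAcosta}
A.~de~Acosta. A new proof of the Hartman--Wintner law of the iterated logarithm. \emph{Ann. Probab.}, 11:270--276, 1983.

\bibitem[Freedman(1975)]{Freedman}
D.~A. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3:100--118, 1975.

\bibitem[Glynn and Ormoneit(2002)]{GO}
P.~W. Glynn and D.~Ormoneit. Hoeffding's inequality for uniformly ergodic Markov chains. \emph{Statist. Probab. Lett.}, 56:143--146, 2002.

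\bibitem[Hall and Heyde(1980)]{HH}
P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem[Howard et~al.(2021)]{HRMS}
S.~R. Howard, A.~Ramdas, J.~McAuliffe, and J.~Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Ann. Statist.}, 49:1055--1080, 2021.

\bibitem[Koolen(2017)]{Koolen}
W.~M. Koolen. A quick and dirty finite time law of the iterated logarithm result. \url{https://blog.wouterkoolen.info/QnD_LIL/post.html}, 2017.

\bibitem[Krylov(1995)]{Krylov}
N.~V. Krylov. A martingale proof of the Khinchin iterated logarithm law for Wiener processes. \emph{S\'eminaire de Probabilit\'es}, 29:25--29, 1995.

\bibitem[Meyn and Tweedie(1993)]{MT}
S.~P. Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}. Springer, 1993.

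\bibitem[Moulos(2020)]{Moulos}
V.~Moulos. A Hoeffding inequality for finite state Markov chains and its applications to Markovian bandits. arXiv:2001.01199, 2020.

\bibitem[Neveu(1975)]{Neveu}
J.~Neveu. \emph{Discrete-Parameter Martingales}. North-Holland, 1975.

\bibitem[Novikov(2004)]{Novikov}
A.~Novikov. Martingales and first passage times for Ornstein--Uhlenbeck processes with a jump component. \emph{Theory Probab. Appl.}, 48(2), 2004.

\bibitem[Robbins and Siegmund(1970)]{RS}
H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429, 1970.

\bibitem[Sasai et~al.(2015)]{SMT}
T.~Sasai, K.~Miyabe, and A.~Takemura. Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm for self-normalized martingales: a game-theoretic approach. arXiv:1504.06398, 2015.

\bibitem[Sayedana et~al.(2024)]{SCM}
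B.~Sayedana, P.~E. Caines, and A.~Mahajan. Concentration of cumulative reward in Markov decision processes. arXiv:2411.18551, 2024.

\bibitem[Shafer and Vovk(2001)]{SV}
G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a Game!} Wiley, 2001.

\bibitem[Shepp(1967)]{Shepp}
L.~A. Shepp. A first passage problem for the Wiener process. \emph{Ann. Math. Statist.}, 38:1912--1914, 1967.

\bibitem[Stout(1970)]{Stout}
W.~F. Stout. A martingale analogue of Kolmogorov's law of the iterated logarithm. \emph{Z. Wahrsch. Verw. Gebiete}, 15:279--290, 1970.

\bibitem[Strassen(1967)]{Strassen}
V.~Strassen. Almost sure behavior of sums of independent random variables and martingales. In \emph{Proc. Fifth Berkeley Sympos. Math. Statist. Probab.}, volume~2, pages 315--343, 1967.

\bibitem[Ville(1939)]{Ville}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\end{thebibliography}

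\appendix

\section{Background on Probability}\label{app:background}
Besides Tonelli's theorem, Fatou's lemma, and bounded convergence, we use three textbook facts \citep[see][]{Billingsley}.
\begin{itemize}
\item If $\{Z_T\}$ is a martingale and $\tau$ is a stopping time, then $\EXP[Z_{T\wedge\tau}]=\EXP[Z_0]$ for each finite $T$.
\item (First Borel--Cantelli lemma) If $\sum_k\PR(E_k)<\infty$, then almost surely only finitely many of the events $E_k$ occur.
\item (Continuity theorem) If $\EXP[e^{i\theta\xi_t}]\to e^{-\theta^2/2}$ for every real $\theta$, then $\xi_t\xrightarrow{(d)}\mathcal N(0,1)$.
\end{itemize}

\section{Proof of Main Results}\label{app:proofs}

\subsection{Preliminary Results}

\subsubsection{Decomposition and Normalization}
Fix $\pi\in\Pi_{\AR}$ and drop the superscript $\pi$. Martingales and stopping times refer to the filtration generated by the states. By \eqref{eq:arpe}, $\Delta(s,s_+)=r(s,\pi(s))-J+V(s_+)-V(s)$. Summing along the trajectory gives
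\begin{equation}\label{eq:decomp}
X_T=\sum_{t=0}^{T-1}\Delta(S_t,S_{t+1}).
\end{equation}
Since $|R_T-TJ-X_T|\le H$ and the denominators in Theorem~\ref{thm:asymptotic} tend to infinity, it suffices to prove that theorem with $X_T$ in place of $R_T-TJ$.

If $K=0$, then $X_T=0$ and $\Omega_0$ is empty, so there is nothing to prove. Otherwise, divide $r$, $J$, and $V$ by $K$. This divides $X_T$ by $K$ and $\Sigma_T$ by $K^2$. Both theorems are unaffected: in the CLT replace $t$ by $t/K^2$, and in the LIL use $\log\log(v/K^2)\sim\log\log v$. Hence \emph{we assume $K=1$}. Replacing $(r,J,V)$ by $(R_{\max}-r,R_{\max}-J,-V)$ changes the sign of $X_T$ and preserves $\Sigma_T$. In the LLN and the LIL we therefore need only consider the limit superior.

\subsubsection{The Exponential Martingale}
For $z$ real, or complex with $|z|\le1/2$, define
\[
\varphi_s(z)\coloneqq\sum_{s_+}P^\pi(s_+|s)\,e^{z\Delta(s,s_+)},\qquad
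Z_T(z)\coloneqq\prod_{t=0}^{T-1}\frac{e^{z\Delta(S_t,S_{t+1})}}{\varphi_{S_t}(z)}.
\]

\begin{lemma}\label{lem:Z}
The process $Z_T(z)$ is a well-defined martingale with mean one, and
\begin{align}
&Z_T(\lambda)\ge\exp\big(\lambda X_T-\tfrac12\lambda^2T\big), &&\lambda\in\reals,\label{eq:hoeffding}\\
&Z_T(z)=\exp\big(zX_T-\tfrac12z^2\Sigma_T+\epsilon_T(z)\big)\ \text{ with }\ |\epsilon_T(z)|\le|z|^3\Sigma_T, &&|z|\le\tfrac12,\label{eq:taylor}\\
&\PR\big(Z_T(\lambda)\ge a\text{ for some }T\big)\le1/a, &&\lambda\in\reals,\ a>0.\label{eq:ville}
\end{align}
\end{lemma}
\begin{proof}
Fix $s$ and write $\sigma=\sigma(s)\le1$. Under $P^\pi(\cdot|s)$, the variable $\Delta=\Delta(s,\cdot)$ has mean zero and variance $\sigma^2$, and $|\Delta|\le1$. By convexity, $e^{\lambda\Delta}\le\cosh\lambda+\Delta\sinh\lambda$. Thus $0<\varphi_s(\lambda)\le\cosh\lambda\le e^{\lambda^2/2}$, which gives \eqref{eq:hoeffding}.

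Let $|z|\le1/2$ and $w=\varphi_s(z)-1$. Since $\EXP|\Delta|^j\le\sigma^2$ for $j\ge2$, the exponential series gives
\[
|w|\le|z|^2\sigma^2\le\tfrac14,\qquad \big|w-\tfrac12z^2\sigma^2\big|\le\tfrac12|z|^3\sigma^2.
\]
So $\varphi_s(z)\ne0$, and the principal logarithm satisfies $|\log(1+w)-w|\le|w|^2\le\frac12|z|^3\sigma^2$. Hence $|\log\varphi_s(z)-\frac12z^2\sigma^2|\le|z|^3\sigma^2$. Summing along the trajectory gives \eqref{eq:taylor}.

Each factor of $Z_T(z)$ is bounded and has conditional mean one, so $Z_T(z)$ is a martingale with mean one. If $\tau$ is the first time at which $Z_T(\lambda)\ge a$, then $a\PR(\tau\le T)\le\EXP[Z_{T\wedge\tau}(\lambda)]=1$. Letting $T\to\infty$ gives \eqref{eq:ville}, the inequality of \citet{Ville}.
\end{proof}

\subsubsection{An Integral Estimate}
On the interval $(0,1/4]$, consider the measure
\[
\mu(d\lambda)\coloneqq\frac{d\lambda}{\lambda\log(1/\lambda)}.
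\]
Its total mass is infinite, because its density has antiderivative $-\log\log(1/\lambda)$.

\begin{lemma}\label{lem:integral}
Fix $m\ge1$. For $v\ge0$, let $x=m+h(v)$ and $q_v(\lambda)=\lambda x-\frac12\lambda^2v+\lambda^3v$. Then
\[
I(v)\coloneqq\int\big(e^{q_v(\lambda)}-1\big)^+\mu(d\lambda)
\]
is a bounded function of $v\ge0$.
\end{lemma}
\begin{proof}
For $0<\lambda\le1/4$ we have
\begin{equation}\label{eq:q}
q_v(\lambda)\le\lambda x-\tfrac14\lambda^2v.
\end{equation}
The integrand is thus at most $e^{\lambda x}-1\le\lambda e^x$. Hence $I(v)\le e^x$, and it remains to consider large~$v$.

Let $v$ be so large that $\eta\coloneqq4x/v<1/4$. By \eqref{eq:q}, the integrand vanishes for $\lambda\ge\eta$. For $\lambda<\eta$, the exponent $q_v(\lambda)$ is at most $\lambda x$, and it is also at most
\[
L\coloneqq\frac{x^2}{2v}+\eta^3v.
\]
By convexity, $e^y-1\le ye^L/L$ for $0\le y\le L$, so the integrand is at most $\lambda xe^L/L$. Since $x\eta=4x^2/v\le8L$, we get
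\[
I(v)\le\frac{xe^L}{L}\int_0^\eta\frac{d\lambda}{\log(1/\lambda)}\le\frac{8e^L}{\log(1/\eta)}.
\]
As $v\to\infty$, we have $x^2/(2v)=\log\log v+o(1)$ and $\eta^3v=64x^3/v^2\to0$. Therefore $e^L\sim\log v$. Also $\log(1/\eta)\sim\frac12\log v$, so the last bound tends to $16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asymptotic}}\label{app:asymptotic}

\subsubsection{Proof of Part 1}
Fix $\lambda>0$. By \eqref{eq:ville}, $\sup_TZ_T(\lambda)<\infty$ almost surely, and then \eqref{eq:hoeffding} gives $\limsup_TX_T/T\le\lambda/2$. Let $\lambda\downarrow0$ along a sequence, and apply the same conclusion to $-X_T$. \qed

\subsubsection{Proof of Part 2}
Fix $\theta\in\reals$, and let $t>4\theta^2$ and $z=i\theta/\sqrt t$. Almost surely, $\nu_t$ is finite and $t\le\Sigma_{\nu_t}\le t+1$. Since $z$ is imaginary, \eqref{eq:taylor} gives $|Z_{T\wedge\nu_t}(z)|\le e^{t+1}$ for all $T$. By bounded convergence and \eqref{eq:taylor},
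\[
1=\EXP[Z_{\nu_t}(z)]=\EXP\Big[\exp\Big(\frac{i\theta X_{\nu_t}}{\sqrt t}+\frac{\theta^2}2+\rho_t\Big)\Big],
\qquad\text{where }\ |\rho_t|\le\frac{\theta^2}{2t}+\frac{|\theta|^3(t+1)}{t^{3/2}}.
\]
Hence $\big|\EXP[e^{i\theta X_{\nu_t}/\sqrt t}]-e^{-\theta^2/2}\big|\le\EXP|1-e^{\rho_t}|\to0$, and the continuity theorem applies. \qed

\subsubsection{Proof of Part 3}\label{app:lil}

\paragraph{Upper half.}
Fix $p>1$ and let $\lambda_k=p^{-k}$. Apply \eqref{eq:ville} with $\lambda=\lambda_k$ and $a=k^p$. By the first Borel--Cantelli lemma and \eqref{eq:taylor}, almost surely, for all large $k$,
\[
X_T\le\frac{p\log k}{\lambda_k}+\Big(\frac12+\lambda_k\Big)\lambda_k\Sigma_T\qquad\text{for every }T.
\]
On $\Omega_0$, for large $T$, put $v=\Sigma_T$ and choose $k$ with $\lambda_k\le h(v)/v<p\lambda_k$. Then $k\sim\log v/(2\log p)$, so $\log k\sim\log\log v=h(v)^2/(2v)$. The right-hand side is therefore at most $\frac12(p^2+1+o(1))h(v)$. Letting $p\downarrow1$ along a sequence gives $\limsup_TX_T/h(\Sigma_T)\le1$ almost surely on $\Omega_0$.

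\paragraph{Lower half.}
Fix an integer $m\ge1$, let $q_v$ and $I$ be as in Lemma~\ref{lem:integral}, and let $C=\sup_vI(v)<\infty$. For $0<\lambda\le1/4$, define
\[
\tau\coloneqq\inf\{T\ge0:X_T>m-1+h(\Sigma_T)\},\qquad Y_T(\lambda)\coloneqq Z_{T\wedge\tau}(\lambda).
\]
The increments of $X_T$ are at most $1$ and $h(\Sigma_T)$ is non-decreasing, so $X_T\le m+h(\Sigma_T)$ for all $T\le\tau$. By \eqref{eq:taylor},
\[
0<Y_T(\lambda)\le e^{q_v(\lambda)},\qquad\text{where } v=\Sigma_{T\wedge\tau}.
\]
This has two consequences. First, $\int(Y_T-1)^+d\mu\le C$ for every $T$ and on every path. Second, on the event $B\coloneqq\Omega_0\cap\{\tau=\infty\}$ we have $v\to\infty$, so \eqref{eq:q} and $h(v)=o(v)$ give $Y_T(\lambda)\to0$ for every $\lambda$.

Since $\EXP[Y_T(\lambda)]=1$, we have $\EXP[(1-Y_T(\lambda))^+]=\EXP[(Y_T(\lambda)-1)^+]$ for each $\lambda$. Fatou's lemma for $\PR\otimes\mu$ and Tonelli's theorem now give
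\[
\int\PR(B)\,d\mu\;\le\;\liminf_{T\to\infty}\int\EXP\big[(1-Y_T)^+\big]\,d\mu
\;=\;\liminf_{T\to\infty}\EXP\Big[\int(Y_T-1)^+\,d\mu\Big]\;\le\;C.
\]
As $\mu$ has infinite mass, $\PR(B)=0$.

This holds for every $m$, so $\sup_T\,(X_T-h(\Sigma_T))=\infty$ almost surely on $\Omega_0$. In particular, $X_T>h(\Sigma_T)$ for infinitely many $T$, and $\limsup_TX_T/h(\Sigma_T)\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}\label{app:finite}
Let $u,\ell>0$, and apply \eqref{eq:hoeffding} and \eqref{eq:ville} with $\lambda=\pm\sqrt{2\ell/u}$ and $a=e^\ell$. Outside an event of probability at most $2e^{-\ell}$, we have $|X_T|\le\ell/|\lambda|+|\lambda|T/2$ for all $T$. Squaring gives
\begin{equation}\label{eq:line}
X_T^2\le\frac{\ell T}{2}\Big(2+\frac Tu+\frac uT\Big)\qquad\text{for all }T\ge1.
\end{equation}

\subsubsection{Proof of Part 1}
For the given horizon $T$, take $u=T$ and $\ell=\log(2/\delta)$ in \eqref{eq:line}. \qed

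\subsubsection{Proof of Part 2}
For each $k\ge1$, take $u=3^k$ and $\ell=\ell_k\coloneqq\log\big(2k(k+1)/\delta\big)$. The exceptional probabilities sum to at most $\sum_{k\ge1}\delta/(k(k+1))=\delta$. So, with probability at least $1-\delta$, \eqref{eq:line} holds for all these choices at once.

Given $T\ge3$, choose $k$ with $3^k\le T<3^{k+1}$. Then $T/u+u/T\le4$, so $X_T^2\le3T\ell_k$. Since $9/2>e^{3/2}$, we have $3T/2\ge\frac92\,3^{k-1}>e^{k+1/2}$. Therefore $k(k+1)<(k+\frac12)^2<\big(\log\frac{3T}2\big)^2$, and
\[
X_T^2\le3T\ell_k\le3T\Big(2\log\log\frac{3T}2+\log\frac2\delta\Big).
\]
For $T=2$ the bound holds on every path, because $X_2^2\le4<6\log2$ and $\log\log3>0$. \qed

\end{document}
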